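# Online Gradient Learning for Graph-Regularized Sigma-Pi-Sigma Networks With Unbounded Weights: Convergence of the Entropy Error and the Critical Exponent 3/5

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a Sigma-Pi-Sigma network trained with the entropy error and a graph Laplacian penalty can tend to infinity, and the error has no global smoothness constant. This paper analyzes the online gradient method without assuming bounded weights or finitely many stationary points. For nonsummable learning rates $\eta_k=O(k^{-\gamma})$ with $\gamma>1/2$, the error converges to one of finitely many values, for every data set, initial point and sample order. The weights either converge to a stationary point or tend to infinity, subject to a growth bound with optimal exponent. The gradient has a different threshold. It tends to zero in mean square when $\gamma\ge3/5$, whereas for each $\gamma\in(1/2,3/5)$ its norm can tend to infinity. The example proving this also refutes the boundedness and weak convergence theorems recently stated for the algorithm.

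## I. Introduction

The Sigma-Pi-Sigma neural network (SPSNN) forms its output from products of hidden activations [2]. Fan, Huang, Zurada, Peng and Li [1] train it by an online gradient method, combining the entropy error with a graph penalty of the kind used in [3]. For learning rates with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, they state that the weights are bounded and that the gradient tends to zero. They obtain convergence of the weights under the further assumption that the iterates stay in a compact set containing finitely many stationary points.

The boundedness proof in [1] treats $\sum\eta_k$ as a convergent series, contrary to the hypothesis, and the gradient theorem depends on that proof. Both statements are in fact false. The penalty does not act on the output weights, and as these grow, so do the gradients and Hessians of the sample errors. A theory valid for all trajectories must allow for this growth.

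The contributions of this paper are as follows.

(1) For $\eta_k=O(k^{-\gamma})$ with any $\gamma>1/2$, the error decreases up to a vanishing remainder and converges. Its limit lies in a finite set that does not depend on the initial weights, the learning rates or the sample order.

(2) The weights grow as $o\big((\sum_{i<k}\eta_i)^{1/2}\big)$, and the exponent $1/2$ cannot be lowered.

(3) Weak convergence holds in mean square for $\gamma\ge3/5$. For each $\gamma\in(1/2,3/5)$, the gradient norm can tend to infinity from an open set of initial weights.

(4) The weights converge to a stationary point unless their norm tends to infinity. Nothing is assumed about the stationary set.

Section II reviews earlier work, and Section III specifies the algorithm. Section IV states the convergence theorems, Section V gives the example, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

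### A. Convergence of Gradient Learning

The classical analysis of incremental gradient methods assumes globally Lipschitz gradients [4]. Li, Milzarek and Qiu [5] remove the need for isolated stationary points by means of the Łojasiewicz inequality. Their theorem covers power rates with $\gamma>1/2$, but assumes Lipschitz gradients and bounded iterates. With the entropy error, weights can diverge even in logistic regression [6].

For unbounded trajectories, the closest result is due to Kranz, Gallon, Dereich and Jentzen [7]. They show that the gradient *flow* of a network either converges or tends to infinity, with finitely many possible limits of the loss. They leave the discrete case open, citing the lack of control over the Hessian. Finer properties of such flows are proved in [8], [9]. Mu and Klabjan [10] treat unbounded weights in discrete time. They bound the smallest gradient norm for batch descent, with a learning rate adapted to the current weight norm and loss.

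Theorems IV.1 and IV.3 below give a discrete counterpart of the dichotomy and the finiteness statement of [7], for online SPSNN training with prescribed learning rates. Ordinary logistic networks with one hidden layer are a special case.

### B. Tame Geometry

The main estimate extends a tangent vector to a vector field along which the error varies in a controlled way. This idea comes from Lipschitz stratifications [11] and the projection formula of [12]. Stratifications are applied to bounded subgradient sequences in [13], [14]. Here the estimate must be uniform over all spatial scales. The vector fields are therefore built with the selection theorem of Fefferman and Shvartsman [15] and integrated by Young's method [16].

Two further devices, differentiating definable selections and choosing a definable set of least dimension, are standard and appear for example in [8]. The local argument for Theorem IV.3 follows [5].

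## III. Algorithm Description

### A. SPSNN With the Entropy Error

Let $(X^j,O^j)\in\mathbb R^P\times[0,1]$, $1\le j\le J$, be the samples, and let $g(s)=1/(1+e^{-s})$. The hidden weights $W_1,\dots,W_N$ are the rows of $V\in\mathbb R^{N\times P}$, and the output weights are $W_0\in\mathbb R^Q$. Write $W=(W_0,V)$. The product nodes are given by arbitrary sets $\Lambda_q\subset\{1,\dots,N\}$, an empty product being $1$. The output on sample $j$ is $y^j=g(z_j(W))$, where

$$z_j(W)=\sum_{q=1}^Q w_{0q}\prod_{n\in\Lambda_q}g(W_n\cdot X^j).$$

### B. Online Gradient Method With Graph Regularization

As in [1], samples with equal labels are joined by edges with Gaussian weights. Let $L$ be the normalized Laplacian of this graph, with zero rows at isolated vertices. Put $A=XLX^T$, where $X$ has columns $X^j$. The theorems of Section IV use only that $A$ is symmetric and positive semidefinite.

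For $\lambda\ge0$, and with $0\ln0=0$, the error is $E=\sum_jE_j$, where

$$E_j(W)=O^j\ln\frac{O^j}{y^j}+(1-O^j)\ln\frac{1-O^j}{1-y^j}+\frac{\lambda}{2J}\operatorname{tr}(VAV^T).\tag{III.1}$$

The entropy part is nonnegative and has gradient $r_j\nabla z_j$, with $r_j=y^j-O^j$.

Epoch $k\ge0$ visits the samples in an arbitrary order $\pi_k$:

$$W^{kJ+i}=W^{kJ+i-1}-\eta_k\nabla E_{\pi_k(i)}(W^{kJ+i-1}),\qquad 1\le i\le J.\tag{III.2}$$

The cyclic order gives the algorithm of [1], with the penalty term of its formula (III.13) read as part of the gradient step.

## IV. Main Results

The only assumption concerns the learning rates.

**(B)** $\eta_k>0$, $\sum_k\eta_k=\infty$, and $\eta_k=O(k^{-\gamma})$ for some $\gamma\in(1/2,1)$.

Monotonicity is not required. Every power schedule admitted in [1], including $\eta_k\asymp1/k$, satisfies (B). Define

$$t_k=1+\sum_{i<k}\eta_i,\qquad \mu_0=\frac{2\gamma-1}{1-\gamma}.$$

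In the following theorems, $W^0$ and the orders $\pi_k$ are arbitrary.

**Theorem IV.1.** *Assume (B).*

*(a) For each $\mu\in(0,\mu_0)$ there is $C$ such that, for all $l>k$,*

$$E(W^{lJ})+\frac{\|W^{lJ}-W^{kJ}\|^2}{2(t_l-t_k)}\le E(W^{kJ})+Ct_k^{-\mu}.\tag{IV.1}$$

*(b) The sequence $E(W^m)$ converges. Its limit $E^*$ belongs to a finite set determined by $E_1,\dots,E_J$ alone.*

*(c) One has $\max_{0\le i\le J}\|W^{kJ+i}\|=o(\sqrt{t_k})$. If $\lambda>0$ and $A$ is positive definite, the hidden weights are bounded.*

**Theorem IV.2.** *If (B) holds with $\gamma\ge3/5$, then*

$$\lim_{k\to\infty}\ \sup_{l>k}\ \frac1{1+t_l-t_k}\sum_{i=k}^{l-1}\eta_i\|\nabla E(W^{iJ})\|^2=0.\tag{IV.2}$$

*In particular, $\liminf_m\|\nabla E(W^m)\|=0$.*

**Theorem IV.3.** *Assume (B). Either $\|W^m\|\to\infty$, or $W^m$ converges to a point $W^*$ with $\nabla E(W^*)=0$.*

**Remark.** The usual proofs show that an epoch lowers the error by a multiple of $\eta_k\|\nabla E\|^2$, up to a summable remainder. With the growth bound in (c), that method reaches $\gamma>2/3$. It cannot prove Theorem IV.1 on the whole range, because $\sum_k\eta_k\|\nabla E(W^{kJ})\|^2=\infty$ in the following example.

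## V. An Example With Diverging Gradient

Take $P=N=2$ and $Q=3$, with $\Lambda_1=\emptyset$, $\Lambda_2=\{1\}$ and $\Lambda_3=\{2\}$. The samples of Table I are visited cyclically.

**TABLE I.** Training samples.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $X^j$ | $(1,0)$ | $(1+\varepsilon,0)$ | $(2,0)$ | $(0,1)$ | $(0,1)$ | $(0,0)$ |
| $O^j$ | $g(1)$ | $1/4$ | $3/4$ | $1/2$ | $1$ | $1/2$ |

Only samples 4 and 6 share a label, so $A=\operatorname{diag}(0,1)$.

**Theorem V.1.** *Let $1/2<\gamma<3/5$, $0<\varepsilon<(3-5\gamma)/\gamma$ and $\lambda>0$. Let $\eta_k=(k+k_0)^{-\gamma}$, with $k_0$ a sufficiently large integer. For a nonempty open set of initial weights,*

$$\|W_0^{kJ}\|\asymp t_k^{1/(2+\varepsilon)}\qquad\text{and}\qquad\lim_{m\to\infty}\|\nabla E(W^m)\|=\infty.$$

Samples 1–3 drive the output weights to a large size $R$. Samples 4 and 5 conflict, which keeps $z_4$ at distance of order $\eta_kR^2$ from its best value. The gradient is then at least of order $\eta_kR^3$.

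Assumptions (A1) and (A3) of [1] hold here, so the example refutes Theorems IV.1 and IV.2 of that paper. It also shows that the exponents $1/2$ in Theorem IV.1(c) and $3/5$ in Theorem IV.2 above are optimal.

## VI. Conclusion

Online SPSNN training has a convergent entropy error for every Robbins–Monro power schedule, whether or not the weights stay bounded. The weights converge unless they tend to infinity. A general guarantee of small gradients holds exactly from $\gamma=3/5$ onward.

Two questions are not settled here. One is whether (IV.2) can be strengthened to a pointwise limit when the weights diverge. The other is what happens to the error for square-summable learning rates outside (B).

## Appendix

"Definable" means first-order definable, with real parameters, in the ordered real field with exponentiation. This structure is o-minimal [17]. The functions $E_j$ are definable and analytic. The following published facts are used.

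**(F1)** [18] A definable family of nonempty sets has a definable selection. A definable set is a finite union of points and graphs of definable $C^2$ maps over open subsets of coordinate subspaces. In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals, on each of which the function is $C^1$ and either constant or strictly monotone. A definable subset of $\mathbb R^n$ has null boundary, and it is null exactly when its dimension is less than $n$.

**(F2)** [19] A Hausdorff limit of members of a definable family of nonempty compact subsets of a fixed cube is definable.

**(F3)** [15] Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every restriction of $\Gamma$ to at most $2^d$ points has an $M$-Lipschitz selection, then $\Gamma$ has a $C_dM$-Lipschitz selection.

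**(F4)** [20] If $E$ is analytic near $W^*$, then for every $\theta<1$ close enough to $1$, the inequality $|E(W)-E(W^*)|^\theta\le\|\nabla E(W)\|$ holds near $W^*$.

### A. An Energy Inequality Uniform in Scale

Fix definable $C^1$ functions $f_1,\dots,f_J$ on $\mathbb R^d$. Fix $\alpha\in(0,1/2]$ and put $\beta=1-\alpha$. A *rescaling* replaces $f_j(x)$ by $f_j(a+\ell x)/\omega-b_j$, with $\ell,\omega>0$. The rescalings form a definable family.

In the definitions below and in Lemmas A.1 and A.2, $(f_j)$ denotes any rescaling and $F=\sum_jf_j$. Constants do not depend on the rescaling or on the positive numbers $G,\delta,M$.

A *$(G,\delta)$-path* is a continuous piecewise linear curve $x$ on a compact interval, together with piecewise constant curves $p_1,\dots,p_J$, such that:

- $\dot x=-\sum_j\nabla f_j(p_j)$ except at finitely many times;
- $\|p_j-x\|\le\delta$ for all $j$;
- all these curves lie in a convex set on which $\|\nabla f_j\|\le G$ for all $j$.

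For $s<t$, put

$$D(s,t)=F(x(t))-F(x(s))+\frac{\|x(t)-x(s)\|^2}{2(t-s)}.$$

A *state* is a tuple $(x,p_1,\dots,p_J)$ with

$$\|p_j-x\|\le\delta,\qquad\|\nabla f_j(p_j)\|\le G,\qquad|f_j(p_j)-f_j(x)|\le G\delta .$$

Its *force* is $u=\sum_j\nabla f_j(p_j)$. A path gives a state at each time.

A vector $(\theta,\vartheta)\in\mathbb R^d\times\mathbb R$ is *$M$-liftable at* $(\bar x,\bar c)$ if the following holds. For any $2^d$ states with positions $x_i$ and forces $u_i$ such that $\|x_i-\bar x\|\le1$ and $|F(x_i)-\bar c|\le1$, there are vectors $\xi_i$ with

$$\|\xi_i-\theta\|\le M\|x_i-\bar x\|^\beta,\qquad|u_i\cdot\xi_i-\vartheta|\le M\big(|F(x_i)-\bar c|^\beta+G\delta\big),\tag{A.1}$$

$$\|\xi_i-\xi_{i'}\|\le M\|x_i-x_{i'}\|^\beta.\tag{A.2}$$

This condition is definable jointly in all its parameters, and it weakens as $M$ increases.

**Lemma A.1.** *Let $U\subset\mathbb R^n$ be a bounded open cube, and let $\phi:U\to\mathbb R^{d+1}$ be definable and $C^1$. The set of $b\in U$ for which some $\partial_l\phi(b)$ is not $M$-liftable at $\phi(b)$ has measure at most $C/M$.*

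*Proof.* Fix $l$ and write $\phi=(\bar x,\bar c)$. Call $b$ bad if $\partial_l\phi(b)$ is not $M$-liftable at $\phi(b)$. At each bad $b$, select $2^d$ states $(x_i,p_{i1},\dots,p_{iJ})$ witnessing this. Make the selection definable jointly in $b$ and all parameters.

Restrict to a line parallel to the $l$th axis, and denote differentiation along it by a prime. Let $\psi$ range over the scalar components of

$$x_i-\bar x,\quad x_i-x_{i'},\quad F(x_i)-\bar c,\quad\frac{x_i-p_{ij}}\delta,\quad\frac{f_j(p_{ij})-f_j(x_i)}{G\delta}.$$

Each $\psi$ satisfies $|\psi|\le2$ and has a uniformly bounded number of monotone $C^1$ pieces. Since $\beta<1$, the integral of $|\psi'||\psi|^{-\beta}$ over the bad part of the line is at most $C$, with the convention $0/0=0$. Hence, for any fixed $c_0>0$, all the inequalities $|\psi'|\le c_0M|\psi|^\beta$ hold outside a set of length $C/(c_0M)$.

Where they hold, take $\xi_i=x_i'$. The chain rule gives

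$$u_i\cdot x_i'-\bar c'=(F(x_i)-\bar c)'+\sum_j\Big[\nabla f_j(p_{ij})\cdot(x_i-p_{ij})'+\big(f_j(p_{ij})-f_j(x_i)\big)'\Big].$$

For $c_0$ small in terms of $d$ and $J$, the vectors $\xi_i$ therefore satisfy (A.1) and (A.2) with $(\theta,\vartheta)=(\bar x',\bar c')$. This contradicts the choice of the states. So the bad part of the line has length at most $C/M$, and Fubini's theorem finishes the proof. □

**Lemma A.2.** *Let $(\theta,\vartheta)$ be $M$-liftable at $(\bar x,\bar c)$. Consider a $(G,\delta)$-path on an interval $I$ of length $\sigma\in(0,1]$, with total displacement $\Delta x$. Suppose that for some $\kappa\in(0,1]$, throughout $I$,*

$$D(s,t)\le\kappa\Big(\frac{t-s}\sigma\Big)^\alpha,\qquad|F(x(t))-\bar c|\le\kappa,\qquad\|x(t)-\bar x\|^2\le\sigma\kappa.$$

*Then*

$$|\theta\cdot\Delta x+\vartheta\sigma|\le CM\big[(\sigma\kappa)^{1-\alpha/2}+\sigma\kappa^\beta+\sigma G\delta\big].\tag{A.3}$$

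*Proof.* Put $r=\sqrt{\sigma\kappa}$, and give $I$ the metric $(\|x(t)-x(s)\|+r|t-s|/\sigma)^\beta$. Let $\Gamma(t)$ be the compact convex set of vectors satisfying (A.1) for the state at time $t$. By liftability and (F3), $\Gamma$ has a selection $\xi$ that is $CM$-Lipschitz in this metric. Since $\dot x=-u$,

$$\Big|\int_I\xi\cdot\dot x\,dt+\vartheta\sigma\Big|\le M\sigma(\kappa^\beta+G\delta).\tag{A.4}$$

Divide $I$ into $2^n$ equal parts, with increments $\Delta_ix$. Summing the bound on $D$ over these parts gives

$$\sum_i\|\Delta_ix\|^2\le2\sigma2^{-n}\big(2\kappa+2^{n(1-\alpha)}\kappa\big)\le6r^22^{-n\alpha}.$$

Put $a_i=\|\Delta_ix\|+r2^{-n}$. Then $\sum a_i^2\le14r^22^{-n\alpha}$, and Hölder's inequality yields

$$\sum_ia_i^{1+\beta}\le Cr^{1+\beta}2^{-n\alpha\beta/2}.$$

Let $S_n$ be the left Riemann–Stieltjes sum of $\int\xi\cdot dx$ on this partition. Then

$$|S_n-S_{n-1}|\le CM\sum_ia_{2i-1}^\beta a_{2i}\le CM\sum_ia_i^{1+\beta}.$$

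The sums $S_n$ converge to the integral, because $\xi$ is continuous and $x$ is Lipschitz. Also $|S_0-\theta\cdot\Delta x|\le2Mr^{1+\beta}$ by (A.1). Summing over $n$ shows that the integral differs from $\theta\cdot\Delta x$ by at most $CMr^{1+\beta}$. Together with (A.4), this proves (A.3). □

**Lemma A.3.** *There is a constant $C$, depending only on $f_1,\dots,f_J$ and $\alpha$, such that every $(G,\delta)$-path satisfies*

$$D(s,t)\le C(G\delta)^{1-\alpha}\big(G^2(t-s)\big)^\alpha\qquad(s<t).$$

*Proof.* **Step 1: normalization.** Suppose the claim fails. For each $\nu\in\mathbb N$ there is then a path, with its own $G$ and $\delta$, such that

$$K:=\sup_{s<t}\frac{D(s,t)}{(t-s)^\alpha}\ge\nu(G\delta)^{1-\alpha}G^{2\alpha}.$$

Since $|D(s,t)|\le\frac32J^2G^2(t-s)$, the supremum is attained at some pair $(s_0,s_0+\tau)$ with $\tau>0$. Moreover $K\tau^\alpha\le\frac32J^2G^2\tau$. Eliminating $\tau$ shows that $K\tau^\alpha/(G\delta)\to\infty$ as $\nu\to\infty$.

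Put

$$\omega=\max\big\{K\tau^\alpha,\ \|x(s_0+\tau)-x(s_0)\|^2/\tau\big\}.$$

Restrict the path to $[s_0,s_0+\tau]$. Measure time in units of $\tau$, function values in units of $\omega$, and length in units of $\sqrt{\omega\tau}$. This preserves the equation for $\dot x$.

After translation we obtain $(G_\nu,\delta_\nu)$-paths $x_\nu$ on $[0,1]$ for rescalings of $(f_j)$, with $G_\nu\delta_\nu\to0$. Write $c_\nu(t)=F_\nu(x_\nu(t))$. Then $x_\nu(0)=0$, $c_\nu(0)=0$, and

$$D_\nu(s,t)\le(t-s)^\alpha,\qquad D_\nu(0,1)>0,\qquad\max\{D_\nu(0,1),\|x_\nu(1)\|^2\}=1.\tag{A.5}$$

It follows that

$$c_\nu(1)+\|x_\nu(1)\|^2\ge\tfrac12,\qquad-\tfrac32\le c_\nu\le1,\qquad\|x_\nu(t)-x_\nu(s)\|^2\le7|t-s|.$$

Pass to a subsequence along which $x_\nu\to x$ uniformly. Put $e=x(1)$, $q=\|e\|^2+\frac18$, and

$$H_\nu(t)=c_\nu(t)+2e\cdot x_\nu(t)-qt.$$

Then $H_\nu(0)=0$, and $H_\nu(1)>1/4$ for large $\nu$. For $y\in(0,1/4)$, let $\tau_\nu(y)$ be the first time at which $H_\nu=y$. These functions are increasing in $y$. By Helly's selection theorem, we may assume that they converge pointwise to a nondecreasing function $\tau(y)$. Consequently,

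$$(x_\nu,c_\nu)(\tau_\nu(y))\to Z(y):=\Big(x(\tau(y)),\ y-2e\cdot x(\tau(y))+q\tau(y)\Big).\tag{A.6}$$

**Step 2: choice of a level.** Among the definable sets that contain $Z(y)$ for uncountably many $y$, take one of least dimension $n$. If $y<y'$ and $Z(y)=Z(y')$, then (A.6) gives $y'-y=-q(\tau(y')-\tau(y))\le0$, which is impossible. Thus $Z$ is injective and $n\ge1$.

By (F1) and a countable covering, we may take this set to be a definable $C^2$ graph $\phi(U)$ over a bounded open cube $U\subset\mathbb R^n$. The set $Y=\{y:Z(y)\in\phi(U)\}$ is uncountable.

Let $B_{\nu,M}$ be the union of $\partial U$ and the closure of the exceptional set in Lemma A.1, taken for the $\nu$th rescaling and for $G_\nu,\delta_\nu$. These compact sets belong to one definable family and have measure at most $C/M$. Along a further subsequence, $B_{\nu,M}$ has a Hausdorff limit $B_M$ for every $M\in\mathbb N$. The sets $B_M$ decrease to $B=\bigcap_MB_M$. Hence $B$ is also a Hausdorff limit of members of the family, and it is definable by (F2).

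The set $B$ is null. To see this, thicken $B_{\nu,M}$ by $s\le1$ in each coordinate direction in turn. All the intermediate sets belong to definable families, so they meet each coordinate line in a bounded number of intervals. Each thickening therefore adds measure at most $Cs$. The final set contains $B_M$ for large $\nu$. Letting $s\to0$ shows that $B_M$ has measure at most $C/M$.

Thus $\dim B<n$. By minimality, $Z(y)\in\phi(B\cap U)$ for only countably many $y$. The discontinuities of $\tau$, and the points of $Y$ isolated from the right, are also countable. Choose $y\in Y$ outside these three sets, and write $Z(y)=\phi(b)$. Since $b\notin B$, there is $M$ such that, for all large $\nu$, every $\partial_l\phi(b)$ is $M$-liftable at $Z(y)$.

**Step 3: contradiction.** Take $y'\in Y$ slightly larger than $y$, and put

$$\sigma=\tau(y')-\tau(y),\qquad(\Delta x,\Delta c)=Z(y')-Z(y).$$

By (A.5), $H_\nu(t)-H_\nu(s)\le(t-s)^\alpha+2\|e\|^2(t-s)$. Hence $\sigma>0$, and we may define $v=\Delta x/\sigma$. As $y'\downarrow y$, the quantities $\sigma$, $\Delta x$ and $\Delta c$ tend to zero.

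Fix $y'$, and consider $I_\nu=[\tau_\nu(y),\tau_\nu(y')]$, whose length tends to $\sigma$. The increment of $H_\nu$ over $I_\nu$ is positive. So for large $\nu$ the increment of $c_\nu$ is at least $-C\sqrt\sigma$. Since $\alpha\le1/2$, (A.5) shows that $c_\nu$ has oscillation at most $C\sigma^\alpha$ on $I_\nu$. A second use of (A.5) bounds the squared diameter of $x_\nu(I_\nu)$ by $C\sigma^{1+\alpha}$.

By (A.6), Lemma A.2 applies at $Z(y)$ with $\kappa=C\sigma^\alpha$ for large $\nu$. Letting $\nu\to\infty$ and using linearity, we obtain

$$|\theta\cdot v+\vartheta|\le C\sigma^{\alpha\beta/2}\|(\theta,\vartheta)\|\tag{A.7}$$

for every vector $(\theta,\vartheta)$ tangent to $\phi(U)$ at $Z(y)$. The constant does not depend on $y'$.

In particular, $(0,1)$ is not a tangent vector. Since the graph is $C^2$, it follows that $|\Delta c|\le C\|\Delta x\|$, and that $(\Delta x,\Delta c)$ lies within $C\|\Delta x\|^2$ of a tangent vector. Apply (A.7) to that vector and divide by $\sigma$. As $y'\downarrow y$ in $Y$,

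$$\big|\Delta c/\sigma+\|v\|^2\big|\le o(1)\|v\|+C(1+\|v\|)\|v\|\,\|\Delta x\|=o(1)(1+\|v\|^2).$$

By (A.6),

$$0<\frac{y'-y}\sigma=\frac{\Delta c}\sigma+2e\cdot v-q=-\|v-e\|^2-\frac18+o(1)(1+\|v\|^2).$$

The right side is negative for $y'$ close to $y$, a contradiction. □

### B. Proof of Theorem IV.1

Assumption (B) gives $t_k\le C(k+1)^{1-\gamma}$, and hence

$$\eta_k\le Ct_k^{-1-\mu_0}.\tag{A.8}$$

Since $g$, $g'$, $g''$ and $r_j$ are bounded,

$$\|\nabla E_j\|\le C(1+\|W_0\|+\lambda\|VA\|),\qquad\|\nabla^2E_j\|\le C(1+\|W_0\|^2).\tag{A.9}$$

*A first growth bound.* We have $W_0\cdot\nabla_{W_0}z_j=z_j$. Also $(O-g(z))z\le1$ for all $z\in\mathbb R$ and $O\in[0,1]$. Each step therefore increases $\|W_0\|^2$ by at most $2\eta_k+Q\eta_k^2$. So $\|W_0\|\le C\sqrt{t_k}$ during epoch $k$.

Let $e$ be a unit eigenvector of $\lambda A/J$ with eigenvalue $a>0$. For large $k$, a step replaces $\|Ve\|$ by at most $(1-a\eta_k)\|Ve\|+C\eta_k\sqrt{t_k}$. Induction gives $\|Ve\|\le C\sqrt{t_k}$. Thus, during epoch $k$,

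$$\|W_0\|+\lambda\|VA\|\le C\sqrt{t_k}.\tag{A.10}$$

*The energy inequality.* Let $W(t)$ interpolate linearly the values $W(t_k)=W^{kJ}$. During epoch $k$, let $p_j$ be the iterate at which $\nabla E_j$ is evaluated. Inequality (A.10) defines a convex set. By (A.8)–(A.10), the restriction of $W$ to $[T,2T]$, $T\ge1$, is a $(G,\delta)$-path for $(E_j)$ with

$$G=CT^{1/2},\qquad\delta=CT^{-1/2-\mu_0}.$$

Choose $\alpha$ so small that $\mu_0(1-\alpha)-2\alpha\ge\mu$. Lemma A.3 gives

$$D(s,t)\le CT^{-\mu}\Big(\frac{t-s}T\Big)^\alpha,\qquad T\le s<t\le2T.\tag{A.11}$$

By the Cauchy–Schwarz inequality, $D(s,t)\le D(s,s')+D(s',t)$ whenever $s<s'<t$. Splitting at $2s,4s,\dots$ therefore gives $D(s,t)\le Cs^{-\mu}$ for all $t>s\ge1$. This proves (a).

*Convergence and growth.* It follows that $\limsup_tE(W(t))\le E(W(s))+Cs^{-\mu}$ for every $s$. As $E\ge0$, the function $E(W(t))$ has a finite limit $E^*$. Within epoch $k$, the weights vary by $O(\eta_k\sqrt{t_k})$ and the error by $O(\eta_kt_k)$. Both quantities tend to zero, so $E(W^m)\to E^*$. Moreover,

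$$\limsup_{t\to\infty}\frac{\|W(t)\|^2}{2t}\le E(W(s))-E^*+Cs^{-\mu},$$

and the right side tends to zero as $s\to\infty$. Together with $\lambda\operatorname{tr}(VAV^T)\le2E$, this proves (c).

*Finitely many limits.* For $T>1$, consider the rescaling $f_j(x)=E_j(\sqrt T\,x)$, with $G=T\ln T$ and $\delta=1/(T\ln^2T)$. Let $\mathcal E$ be the set of $b\in\mathbb R$ with the following property: for every $M$, the vector $(0,1)$ fails to be $M$-liftable at $(0,b)$ for all sufficiently large $T$.

This set is definable and depends only on $(E_j)$ and $\alpha$. By Lemma A.1 with $\phi(b)=(0,b)$, and by Fatou's lemma, it is null. Hence it is finite.

For large $T$, the curve $x(s)=W(Ts)/\sqrt T$, $1\le s\le2$, is a $(G,\delta)$-path for this rescaling. By (A.11) and the limits just proved, it satisfies the three inequalities assumed in Lemma A.2 at $(0,E^*)$, with $\sigma=1$ and $\kappa=\kappa_T\to0$. If $E^*\notin\mathcal E$, then for some $M$ and arbitrarily large $T$,

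$$1\le CM\big(\kappa_T^{1-\alpha/2}+\kappa_T^\beta+1/\ln T\big).$$

This is impossible, so $E^*\in\mathcal E$.

It remains to remove the dependence on $\alpha$. Write $\mathcal E=\mathcal E_\alpha$. The argument shows that $E^*\in\mathcal E_\alpha$ for all sufficiently small $\alpha$. The set of numbers with this property is definable, because real powers are jointly definable in base and exponent. It is contained in the countable set $\bigcup_{n\ge2}\mathcal E_{1/n}$, so it is finite. This proves (b). □

### C. Proof of Theorem IV.2

Write

$$W^{(k+1)J}=W^{kJ}-\eta_k\big(\nabla E(W^{kJ})+e_k\big).$$

By Theorem IV.1(c) and (A.9), the Hessians are $o(t_k)$ on the convex hull of the iterates of epoch $k$. This hull has diameter $O(\eta_k\sqrt{t_k})$. Hence

$$\|e_k\|=o(\eta_kt_k^{3/2})=o(t_k^{1/2-\mu_0}).$$

Since $\eta_kt_k\to0$, the Hessian of $E$ on the hull has norm at most $1/\eta_k$ for large $k$. Under (B) alone, Taylor's formula then gives

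$$E(W^{(k+1)J})\le E(W^{kJ})-\frac{\eta_k}2\|\nabla E(W^{kJ})\|^2+\frac{\eta_k}2\|e_k\|^2.\tag{A.12}$$

Summation yields

$$\sum_{i=k}^{l-1}\eta_i\|\nabla E(W^{iJ})\|^2\le2\big(E(W^{kJ})-E(W^{lJ})\big)+(t_l-t_k)\sup_{i\ge k}\|e_i\|^2.$$

If $\gamma\ge3/5$, then $\mu_0\ge1/2$, so $e_k\to0$. The error converges by Theorem IV.1, and (IV.2) follows. □

### D. Proof of Theorem IV.3

Suppose that $\|W^m\|$ does not tend to infinity. The displacement within an epoch tends to zero, so $(W^{kJ})$ has a cluster point $W^*$, and $E(W^*)=E^*$. Since $4\gamma-1>1$, we can choose $\theta\in(1/2,1)$ with $\gamma+\theta(3\gamma-1)>1$, and a ball $B$ about $W^*$ on which (F4) holds.

Let $k$ be large, with $W^{kJ}\in B$. The epoch stays in a fixed compact set, so $\|e_k\|\le C\eta_k$. Put

$$a_k=\|\nabla E(W^{kJ})\|,\qquad s_k=C'\sum_{i\ge k}\eta_i^3,\qquad h_k=E(W^{kJ})-E^*+s_k.$$

For a large fixed $C'$, (A.12) gives $h_{k+1}\le h_k-d_k$, where $d_k=\eta_ka_k^2/2$.

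Let $\Phi(h)=\operatorname{sgn}(h)|h|^{1-\theta}$. If $a_k\ge s_k^\theta$, then (F4) and $2\theta>1$ give $(|h_k|+d_k)^\theta\le Ca_k$. In that case,

$$\Phi(h_k)-\Phi(h_{k+1})\ge\frac{(1-\theta)d_k}{(|h_k|+d_k)^\theta}\ge C^{-1}\eta_ka_k.$$

Thus, whether or not $a_k\ge s_k^\theta$,

$$\|W^{(k+1)J}-W^{kJ}\|\le\eta_ka_k+C\eta_k^2\le C\big(\Phi(h_k)-\Phi(h_{k+1})\big)+\eta_ks_k^\theta+C\eta_k^2.\tag{A.13}$$

The last two terms are summable by the choice of $\theta$. By Theorem IV.1, $h_k\to0$ along the whole sequence. Hence the distance traveled from epoch $k$ until the first exit from $B$, if there is one, tends to zero as $k\to\infty$.

Starting from a late iterate close to $W^*$, the sequence therefore never leaves $B$ and has finite length. Its limit is $W^*$. Finally, (A.13) gives $\sum\eta_ka_k<\infty$. Since $\sum\eta_k=\infty$, we get $\nabla E(W^*)=0$. □

### E. Proof of Theorem V.1

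Note that $\varepsilon<1$. Write $W_0=(c,b+R,b-R)$ and $W_n=(u_n,v_n)$. With $g_{nj}=g(W_n\cdot X^j)$,

$$z_j=c+b(g_{1j}+g_{2j})+R(g_{1j}-g_{2j}).$$

In particular $z_4=z_5$ and $z_6=c+b$. The penalty is $\frac\lambda2(v_1^2+v_2^2)$.

At the start of epoch $k$, set $\eta=\eta_k$ and

$$T_k=\sum_{i=1}^{k+k_0-1}i^{-\gamma},\quad\omega=R^{-\varepsilon},\quad\chi=Rg(u_2),\quad y=z_4-\ln3,\quad h=\eta\|\nabla z_4\|^2,$$

$$\rho=\Big(\frac{r_1}\omega+\frac{1+\varepsilon}4,\ \ \frac{r_2+r_3}\omega-\frac{1+\varepsilon}4,\ \ \frac{r_6}\omega\Big)^T.$$

Let $S=\operatorname{diag}(g'(1),\frac12,\frac14)$ and $\|\rho\|_*^2=\rho^TS^{-1}\rho$, so that $\|\rho\|\le\|\rho\|_*$. We show that each epoch preserves the following conditions:

- (I1) $\varepsilon T_k/10\le R^{2+\varepsilon}\le\varepsilon T_k$, with $R>0$;
- (I2) $|c|\le1$ and $\|\rho\|_*\le\varepsilon/8$;
- (I3) $\chi\le1/\ln k_0$;
- (I4) $|v_1+v_2|\le1$;
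- (I5) $|y/h-1/8|\le1/16$.

Below, $o(\cdot)$ refers to $k_0\to\infty$, uniformly in $k$ and in the weights satisfying these conditions. Constants depend only on $\gamma,\varepsilon,\lambda$. The symbol $\Delta$ denotes the change over one epoch, and $\hat r_j$ is the residual of sample $j$ at the moment it is used.

**Step 1: sizes.** By (I1) and the choice of $\varepsilon$, the quantities $1/R$, $\eta R^{2+\varepsilon}$ and $1/(\eta R^3)$ are all $o(1)$.

Conditions (I2) and (I3) give $c+b=O(\omega)$, $z_1=1+o(1)$ and $Rg(u_1)=O(1)$. So $z_2$ and $z_3$ equal $c+O(\omega)$. Since $r_2+r_3=O(\omega)$, it follows that

$$c,b=O(\omega),\qquad Re^{u_1}=1+o(1),\qquad Re^{u_2}=(1+o(1))\chi,\qquad r_2=\tfrac14+o(1).\tag{A.14}$$

Next, $h=O(\eta R^2)=o(1)$, so $z_4$ is bounded by (I5). Hence $g(v_1)-g(v_2)=O(1/R)$. With (I4), this gives $v_1-v_2=O(1/R)$ and $|v_n|\le1$. Therefore $h\asymp\eta R^2$, and

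$$h+\eta+1/R=o(\omega),\qquad\eta R+\eta^2R^3=o(h^2).\tag{A.15}$$

Each of the six steps changes $c,b,R,u_1,u_2$ by $O(\eta)$, and $v_1,v_2$ by $O(\eta R)=o(1/R)$. So these size estimates persist through the epoch. Also $\hat r_j=r_j+O(\eta)$ for $j=1,2,3,6$.

**Step 2: conditions (I5) and (I4).** During the epoch, $\nabla z_4$ and $\nabla^2z_4$ are $O(R)$. By Taylor's formula and (A.15), step $j\in\{4,5\}$ changes $z_4$ by $-h\hat r_j+o(h^2)$. Every other step changes it by $o(h^2)$. Since $g(\ln3)=\frac34$ and $g'(\ln3)=\frac3{16}$,

$$\hat r_4=\tfrac14+\tfrac3{16}y+o(h),\qquad\hat r_5=-\tfrac14+\tfrac3{16}\big(y-\tfrac h4\big)+o(h).\tag{A.16}$$

Thus $\Delta y=-\frac38h(y-h/8)+o(h^2)$. Also $\Delta h=O\big(\eta^2R^3+h/(k+k_0)\big)=o(h^2)$. Therefore

$$\Delta(y/h)=-\tfrac38h\,(y/h-\tfrac18)+o(h),$$

which preserves (I5).

The quantity $(\partial_{v_1}+\partial_{v_2})z_4=(b+R)g'(v_1)+(b-R)g'(v_2)$ is $O(1)$, and it varies by $O(h)$ during the epoch. By (A.16), $\hat r_4+\hat r_5=O(h)$. Hence

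$$\Delta(v_1+v_2)=-\lambda\eta(v_1+v_2)+o(\eta),$$

which preserves (I4).

**Step 3: conditions (I1)–(I3).** The output weights satisfy

$$\Delta c=-\eta\sum_j\hat r_j,\qquad\Delta b=-\frac\eta2\sum_j\hat r_j(g_{1j}+g_{2j}),\qquad\Delta R=-\frac\eta2\sum_j\hat r_j(g_{1j}-g_{2j}),$$

with each activation evaluated at its own step. Together, samples 4 and 5 contribute $O(\eta h)$ to $\Delta c$ and $\Delta b$, and $O(\eta h/R)$ to $\Delta R$. For the other samples, use (A.14), (A.15) and $g(s)\sim g'(s)\sim e^s$ as $s\to-\infty$. This gives

$$\begin{aligned}
\Delta c&=-\eta\omega(\rho_1+\rho_2+\rho_3+o(1)),&\qquad\Delta b&=-\eta\omega(\rho_3/2+o(1)),\\
\Delta u_1&=-\eta\omega(\rho_1+o(1)),&\Delta u_2&=\eta\omega\chi\big(\rho_1-\tfrac{1+\varepsilon}4+o(1)\big),\\
\Delta R&=\frac{\eta\omega}{2R}\big(\tfrac\varepsilon4-\rho_1+o(1)\big).
\end{aligned}$$

Since $|\rho_1|\le\varepsilon/8$, the last formula gives $\varepsilon\eta/10\le\Delta(R^{2+\varepsilon})\le\varepsilon\eta$. As $T_{k+1}-T_k=\eta$, this preserves (I1).

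Next, $\Delta\ln\chi\le-\eta\omega\chi/5+O(\eta/R)$. This is negative when $\chi\ge1/(2\ln k_0)$, and it is at most $o(1)$ otherwise. So (I3) is preserved.

Up to $o(\eta\omega)$, the increments of $z_1,z_2,z_3,z_6$ are $\Delta c+\Delta u_1$, $\Delta c$, $\Delta c$ and $\Delta c+\Delta b$, respectively. The relative change of $\omega$ is $o(\eta)$. Hence

$$\Delta\rho=-\eta SK\rho+o(\eta),\qquad K=\begin{pmatrix}2&1&1\\1&1&1\\1&1&3/2\end{pmatrix}.$$

The matrix $K$ is positive definite, so $\|\rho+\Delta\rho\|_*\le(1-c_1\eta)\|\rho\|_*+o(\eta)$ for some $c_1>0$. Also $c+\Delta c=o(1)$. Thus (I2) is preserved.

**Step 4: initial weights.** Choose $R$ and $u_2$ satisfying (I1) and (I3) strictly for $k=0$. For $|c|\le1/2$, set $b=-c$, so that $\rho_3=0$, and let $u_1$ be the unique solution of $\rho_1=0$. It depends continuously on $c$, and $r_2+r_3=2g(c)-1+O(\omega)$. Some such $c$ therefore gives $\rho_2=0$.

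Now put $v_2=-v_1$. The function $y-h/8$ is negative at $v_1=0$ and positive at $v_1=1$, so it has a zero. At that point all five conditions hold strictly, and hence they hold on an open set.

**Step 5: conclusion.** Fix $k_0$ large and start in this open set. By induction, (I1)–(I5) hold for every $k$. Condition (I1) gives $\|W_0^{kJ}\|\asymp t_k^{1/(2+\varepsilon)}$.

At each iterate of epoch $k$, the value $z_4-\ln3$ equals either $y+o(h)$ or $y-h/4+o(h)$. By (I5), its modulus is comparable to $h$. Since

$$\frac{\partial E}{\partial v_1}=\big(2g(z_4)-\tfrac32\big)(b+R)g'(v_1)+\lambda v_1,$$

there are $c_2,c_3>0$ such that, throughout epoch $k$,

$$\|\nabla E\|\ge c_2\eta R^3-C\ge c_3(k+k_0)^{\frac{3(1-\gamma)}{2+\varepsilon}-\gamma}-C.$$

The exponent is positive because $\varepsilon<(3-5\gamma)/\gamma$. □
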